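# Limits of Robust Adaptive Control Barrier Functions: Worst-Case Tightening & Adaptation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive control barrier functions (RaCBFs) compensate for slow adaptation by tightening the safe set. This work determines how much of that tightening can be removed by any other deterministic adaptation law of the same rate, even one that uses exact data. The barrier is parameter independent and its regressor lies in a compact balanced set. Safety is required for every such system and every input allowed by the certainty-equivalent barrier constraint. With $p$ unknown parameters, the largest improvement over the best RaCBF gain is a factor of exactly 4 for ellipsoidal parameter sets, of order $\log p$ for boxes, and of order $p/\log p$ for compact convex sets. The last two orders are attained on explicit examples.

## I. Introduction

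A control barrier function [1] turns a safety requirement into a constraint on the input. If the constraint is evaluated with estimated parameters, the state drifts toward the boundary until the estimate catches up. Taylor and Ames [2] bounded this drift with a gradient adaptation law. Lopez, Slotine, and How [3] then introduced RaCBFs, which reserve a tightening $\frac12\tilde\vartheta^\top\Gamma^{-1}\tilde\vartheta$ for it, where $\Gamma$ is the gain and $\tilde\vartheta$ is the largest parameter error. They call the resulting trade-off between conservatism and adaptation rate fundamental, and use set membership identification (SMID) to relieve it. However, their condition is only sufficient and concerns one law. It leaves open whether a better law, or better use of data, could start with a much smaller tightening.

Later work has extended this condition to unmatched uncertainty [4], removed conservatism under persistent excitation [5], and filtered the estimate at the cost of an extra term in the constraint [6]. These results are also sufficient conditions. The closest lower bounds come from online learning. Gradient updates can be much worse than exponentiated ones [7], mirror descent has nearly optimal regret [8], and regression with exact labels is characterized by a tree dimension [9], which was studied for Lipschitz classes in [10]. Mirror descent has also reduced the dimension dependence of adaptive control [11]. To my knowledge, the RaCBF tightening has not been compared with the best one achievable at the same rate.

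Three results are established here. First, a lower bound on the tightening is proved for every deterministic causal law of bounded rate, with no limit on memory or computation. Second, a diagonal RaCBF gain is shown to be within $O(\log p)$ of this bound for boxes, which are the sets maintained in [3]. An example shows that identification can gain this factor, while laws driven only by the regressor gain at most a constant. Third, the best RaCBF gain is within $O(p/\log p)$ of the bound for every compact convex set. This factor is attained by a box cut with a single measurement.

## II. Problem Formulation & Preliminaries

The systems studied are those of [3],

$$\dot x=f(x)-\Delta(x)^\top\theta+B(x)u, \tag{1}$$

where $f,\Delta,B$ are locally Lipschitz and the constant $\theta$ lies in a known compact convex set $\Theta\subset\mathbb R^p$. The safe set is $\{h\ge0\}$. The function $h$ is continuously differentiable and, as in the examples of [3], does not depend on $\theta$. Its *regressor* is $\phi(x)=\Delta(x)\frac{\partial h}{\partial x}(x)^\top$.

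The regressor takes values in a known compact set $\Phi\subset\mathbb R^p$ that is *balanced*, i.e., $s\Phi\subseteq\Phi$ for $|s|\le1$. Define the seminorm and diameter

$$\|v\|_\Phi=\max_{\phi\in\Phi}\phi^\top v,\qquad d=\max_{v\in\Theta-\Theta}\|v\|_\Phi,$$

and assume $d>0$. Logarithms are natural and $H_p=\sum_{j\le p}1/j$.

Given an estimate $\hat\theta$, a tightening $m\ge0$, and an extended class $\mathcal K_\infty$ function $\alpha$, the input must satisfy

$$\frac{\partial h}{\partial x}\left[f-\Delta^\top\hat\theta+Bu\right]\ge-\alpha(h-m). \tag{2}$$

Along (1) this is equivalent to

$$\dot h\ge-\alpha(h-m)-\phi^\top(\theta-\hat\theta). \tag{3}$$

Feasibility of (2) is a separate requirement on $h$ and is not studied here.

**Definition 1.** An *adaptation law* is a deterministic map from $x(0)$ and the exact history of $(x,u)$ on $[0,t)$ to $\hat\theta(t)\in\mathbb R^p$. It has *rate* $V>0$ if $\|\hat\theta(t)-\hat\theta(s)\|_\Phi\le V|t-s|$ while the regressor stays in $\Phi$.

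Thus $V$ bounds how fast adaptation moves the constraint (2) at a fixed state. Unlike the eigenvalues of $\Gamma$, it does not depend on the units of the parameters. A law may differentiate $x$, so it can measure $\phi^\top\theta$ exactly.

**Definition 2.** A trajectory is *admissible* if $h(x(0))\ge m$, its regressor stays in $\Phi$, and (2) holds almost everywhere. A law is *safe* with tightening $m$ if $h\ge0$ on every admissible trajectory for every $\theta\in\Theta$.

**Definition 3.** A tightening is *sufficient* at rate $V$ if, for every system (1), every $h$, and every $\alpha$, some law of rate $V$ is safe with it. The infimum of the sufficient tightenings is $m^*=m^*(\Theta,\Phi,V)$.

The law may be tailored to the system and to $\alpha$. The tightening, like that of [3], must work for all of them.

## III. Tightening & Adaptation Rate

### A. Background

The safety argument of [3] can be put in the following form.

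**Lemma 1.** *A law is safe with tightening $m$ if it always satisfies $\int_s^t\phi^\top(\theta-\hat\theta)\le m$ for all $s\le t$.*

*Proof.* If $h(t)<m$, let $s<t$ be the last time with $h=m$. Then $-\alpha(h-m)\ge0$ on $[s,t]$, and integrating (3) gives $h(t)\ge0$. ∎

The RaCBF law is $\dot{\hat\theta}=\Gamma\phi$ with $\Gamma\succ0$, projected onto $\Theta$ in the metric $\Gamma^{-1}$. Set

$$m(\Gamma)=\tfrac12\max_{v\in\Theta-\Theta}v^\top\Gamma^{-1}v,\qquad V(\Gamma)=\max_{\phi\in\Phi}\phi^\top\Gamma\phi .$$

For a box and a diagonal gain, $m(\Gamma)=\frac12\tilde\vartheta^\top\Gamma^{-1}\tilde\vartheta$. The function $K=\frac12(\hat\theta-\theta)^\top\Gamma^{-1}(\hat\theta-\theta)$ satisfies $0\le K\le m(\Gamma)$ and $\dot K\le-\phi^\top(\theta-\hat\theta)$, so Lemma 1 applies with $m(\Gamma)$. Projection does not increase the $\Gamma^{-1}$ norm of the velocity, so the law has rate $V(\Gamma)$ by Cauchy–Schwarz. The best RaCBF tightening is therefore

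$$m_R:=\inf_{V(\Gamma)\le V}m(\Gamma)=\frac1V\inf_{\Gamma\succ0}m(\Gamma)V(\Gamma)\ \ge\ m^*. \tag{4}$$

The ratio $m_R/m^*$ measures how far the guarantee of [3] can be improved.

A second sufficient condition borrows from [2] the idea of adapting only near the boundary, but leaves (2) unchanged.

**Lemma 2.** *Let $m>m_0\ge0$, and let $\sigma:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,m_0]$ and to $0$ on $[m,\infty)$. A law is safe with tightening $m$ if, for each $\theta\in\Theta$, a nonnegative function $K$ satisfies $K(0)\le m_0$ and $\dot K\le-\sigma(h)\phi^\top(\theta-\hat\theta)$ along its trajectories.*

*Proof.* Let $S(h)=\int_0^h\sigma$. By (3), $\frac{d}{dt}[S(h)-K]\ge-\sigma(h)\alpha(h-m)\ge0$. Initially $S(h)\ge m_0\ge K$. Hence $S(h)\ge0$ at all times, which implies $h\ge0$. ∎

### B. A Lower Bound for All Laws

A prediction error $e$ takes time $|e|/V$ to remove, and $h$ can fall by $e^2/2V$ meanwhile. Repeating this is difficult because every use of a regressor reveals an exact linear equation for $\theta$. The next quantity accounts for that information.

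**Definition 4.** An *experiment* on a finite probability space consists of a random $\theta\in\Theta$, $\sigma$-fields $\mathcal G_1\subseteq\dots\subseteq\mathcal G_{n+1}$, and $\mathcal G_k$-measurable regressors $\phi_k\in\Phi$ such that $y_k=\phi_k^\top\theta$ is $\mathcal G_{k+1}$-measurable. Its *value* is $\sum_{k\le n}\mathbb E\operatorname{Var}(y_k\mid\mathcal G_k)$. The supremum of all values is $Q$.

Each conditional variance is at most $d^2/4$, and it vanishes if $\phi_k$ is in the span of its predecessors. Two equally likely parameters at distance $d$ give the value $d^2/4$. Hence

$$d^2/4\le Q\le pd^2/4. \tag{5}$$

All lower bounds on $m^*$ use one system, with state $(z,w)\in\mathbb R\times\mathbb R^p$ and unconstrained inputs:

$$\dot z=u_0-w^\top\theta,\qquad\dot w=u_1,\qquad h=z. \tag{6}$$

Its regressor is $w$, and (2) is always feasible.

**Theorem 1.** *Suppose a law of rate $V$ is safe for (6) with tightening $m$ when a constant $\rho\ge0$ is added to the right side of (2). Then*

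$$\sqrt{2Vm}+\sqrt p\,\big(\rho+|\alpha(-m)|\big)\ge\sqrt Q. \tag{7}$$

*In particular, $m^*\ge Q/2V$.*

Theorem 1 has three further consequences. First, it bounds the initial tightening of a scheme that shrinks $m$ online, such as RaCBFs with SMID, because shrinking $m$ only admits more inputs. Second, it covers any added robustness term bounded by $\rho$, such as the one in [6]. Third, fixing $\alpha$ does not help at high rates: for $\rho=0$, (7) forces $\liminf_{V\to\infty}Vm\ge Q/2$.

*Example 1.* Let $\Theta=\{\theta:(\theta-\theta_c)^\top P^{-1}(\theta-\theta_c)\le1\}$, so that $d^2=4\max_\Phi\phi^\top P\phi$. The gain $\Gamma=4VP/d^2$ has $V(\Gamma)=V$ and $m(\Gamma)=d^2/2V$. Every gain satisfies $d^2\le2m(\Gamma)V(\Gamma)$ by Cauchy–Schwarz, so $m_R=d^2/2V$. Now multiply this law by $\sigma(h)$ and start it at $\theta_c$. Lemma 2 applies with $m_0=d^2/8V$, which matches Theorem 1 and (5). Therefore

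$$m^*=d^2/8V,\qquad m_R=4m^*.$$

### C. Boxes

Let $\Theta$ be a box with half-widths $r_i>0$, and define

$$\gamma=\max_\nu\sum_{i=1}^pr_i\big(\mathbb E_\nu\phi_i^2\big)^{1/2}, \tag{8}$$

where $\nu$ ranges over finitely supported probability measures on $\Phi$. This is a concave maximization over a compact convex set of second moments. Fix a maximizer $\nu$ and let $c_i=(\mathbb E_\nu\phi_i^2)^{1/2}$.

**Theorem 2.** *For every box $\Theta$ and compact balanced $\Phi$,*

$$\frac{\gamma^2}{64H_pV}\le m^*\le m_R\le\frac{2\gamma^2}{V}.$$

*After removing coordinates on which $\Phi$ vanishes, the upper bound is achieved by the diagonal gain $\Gamma_{ii}=Vr_i/(\gamma c_i)$.*

Thus no identifier can reduce the initial tightening of a well-tuned RaCBF by more than the factor $128H_p$. The lower bound comes from a random walk in the box whose steps are invisible to all earlier measurements. Constrained walks that freeze coordinates originate in discrepancy theory [12], [13]. The walk used here also keeps its steps orthogonal in an auxiliary space, which lets it treat all scales at once and lose only one logarithm.

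Call a law *regressor-driven* if $\hat\theta$ depends only on the history of $\phi$. Examples are the RaCBF law, its mirror descent variants, and the update law of [6].

**Theorem 3.** *For a box, any tightening that is sufficient at rate $V$ using only regressor-driven laws is at least $\gamma^2/\pi V$. In particular, $m_R\ge\gamma^2/\pi V$.*

Such laws therefore improve on $m_R$ by at most $2\pi$. The diagonal gain and the Gaussian computation behind Theorem 3 are versions of classical arguments for the little Grothendieck inequality [14].

### D. Convex Sets

RaCBFs are defined in [3] for general convex parameter sets, where the room for improvement is larger.

**Theorem 4.** *There is an absolute constant $C$ such that, for $p\ge2$, every compact convex $\Theta$, and every compact balanced $\Phi$,*

$$m_R\le C\frac{p}{\log p}\,m^*.$$

John's ellipsoid and (5) would give a factor of order $p$. The extra logarithm comes from an entropy theorem of Rudelson and Vershynin [15]. It is in the spirit of the result of Milman and Wolfson [16] that spaces extremely far from Euclidean contain copies of $\ell_1^k$.

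## IV. Illustrative Examples

### A. A Box Where Identification Gains $\log p$

Take a complete 4-ary tree with depths $0,\dots,L-1$. Assign one parameter to each node, so $p=(4^L-1)/3$, and let $|\theta_i|\le2^{-j}$ for a node $i$ at depth $j=j(i)$. For a leaf $\ell$, let $\phi_\ell$ be the indicator vector of the path from the root to $\ell$, and set

$$\Phi=\{s\phi_\ell:\ |s|\le1,\ \ell\text{ a leaf}\}.$$

This multiresolution model is a tree analogue of the critical Lipschitz classes in [10]. With the uniform measure on the $\phi_\ell$, depth $j$ contributes $4^j\cdot2^{-j}\cdot2^{-j}=1$ to (8). Hence $\gamma\ge L$, and Theorem 3 gives $m_R\ge L^2/\pi V$.

The following law needs only $32L/V$. Let $y_\ell=\phi_\ell^\top\theta$, and let $t_\ell$ be the infimum of the times at which the regressor is a nonzero multiple of $\phi_\ell$. The value $y_\ell$ is known for $t>t_\ell$. Define

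$$\Theta_t=\{\vartheta\in\Theta:\phi_\ell^\top\vartheta=y_\ell\text{ whenever }t_\ell<t\},\qquad I_\ell(t)=\{\phi_\ell^\top\vartheta:\vartheta\in\Theta_t\}.$$

The intervals $I_\ell(t)$ contain $y_\ell$ and are piecewise constant and left continuous in $t$. Keep $\hat\theta_i=0$ at internal nodes. Start each leaf estimate $\hat\theta_\ell$ at zero, and move it toward $I_\ell(t)$ at speed $V$ whenever it is outside that interval. Since $\phi_\ell^\top\hat\theta=\hat\theta_\ell$, this law has rate $V$.

For a node $i$, let $t_i$ be the smallest $t_\ell$ among the leaves below it. Fix a leaf $\ell$ and a time $t>t_\ell$ with $\hat\theta_\ell(t)\ne y_\ell$. Let $\tau\le t$ be the last time at which $\hat\theta_\ell\in I_\ell$. Then $\tau\le t_\ell$, because $I_\ell=\{y_\ell\}$ after $t_\ell$. Let $i$ be the highest node on the path to $\ell$ with $t_i\ge\tau$, and let $j$ be its depth.

If $j\ge1$, some leaf $\ell'$ below the parent of $i$ was measured before $\tau$. The vectors $\phi_\ell$ and $\phi_{\ell'}$ differ only at depths $j$ and greater, so $|(\phi_\ell-\phi_{\ell'})^\top\vartheta|\le4\cdot2^{-j}$ on $\Theta$. Thus $I_\ell(\tau)$ has length at most $8\cdot2^{-j}$, which also holds for $j=0$. On $(\tau,t]$ the estimate approaches $y_\ell$ at speed $V$, so

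$$|\hat\theta_\ell(t)-y_\ell|\le8\cdot2^{-j}-V(t-\tau)\le8\cdot2^{-j}-V(t-t_i).$$

It follows that, for almost all $t$,

$$|\phi^\top(\theta-\hat\theta)|\le\sum_{i:\,t_i\le t}\big[8\cdot2^{-j(i)}-V(t-t_i)\big]_+ .$$

The integral of the right side is at most $\sum_{j<L}4^j\cdot32\cdot4^{-j}/V=32L/V$. By Lemma 1,

$$m_R/m^*\ge L/32\pi. \tag{9}$$

This law projects the membership set onto the regressors, whereas [3] projects it onto the coordinates. The difference matters. If $\theta=0$ and $L\ge2$, a value $\pm2^{-j-1}$ at an internal node can be cancelled by its children. Every coordinate then keeps at least half its range, whatever values of $\phi^\top\theta$ are measured.

### B. A Convex Set Where the Gain Is $p/\log p$

Let $\Phi=[-1,1]^p$ and $\Theta=\{\theta\ge0:\sum_i\theta_i=1\}$ with $p\ge2$. This set is what remains of $[0,1]^p$ after one exact measurement.

Suppose $V(\Gamma)\le V$. Averaging over sign vectors gives $\operatorname{tr}\Gamma\le V$. The average of $v^\top\Gamma v$ over differences $v$ of distinct vertices of $\Theta$ is at most $2\operatorname{tr}\Gamma/(p-1)$. Since $(v^\top\Gamma v)(v^\top\Gamma^{-1}v)\ge4$ for each such $v$, it follows that $m_R\ge(p-1)/V$.

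Now use the exponentiated gradient update [7] with the gate of Lemma 2,

$$\dot{\hat\theta}_i=V\sigma(h)\,\hat\theta_i\,(\phi_i-\phi^\top\hat\theta),\qquad\hat\theta_i(0)=1/p.$$

The estimate stays in $\Theta$. The rate is $V$ because $\|\cdot\|_\Phi$ is the $\ell_1$ norm and a random variable in $[-1,1]$ has mean absolute deviation at most one. The function $K=V^{-1}\sum_i\theta_i\log(\theta_i/\hat\theta_i)$ is nonnegative, starts at most at $(\log p)/V$, and satisfies $\dot K=-\sigma(h)\phi^\top(\theta-\hat\theta)$. Lemma 2 gives

$$m_R/m^*\ge(p-1)/\log p. \tag{10}$$

For $p=1000$ this factor exceeds 140.

Example 1, Theorems 2 and 4, and (9)–(10) combine into the main result. The tree example extends to every $p$ by adding parameters on which $\Phi$ vanishes.

**Corollary 1.** *In the setting of Section II with $p\ge2$, the supremum of $m_R/m^*$ over compact balanced $\Phi$ and over $\Theta$ in each class is as follows.*

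| Parameter sets | Largest improvement over RaCBFs |
|---|---|
| Ellipsoids | exactly $4$ |
| Boxes | $\log p$, up to absolute constants |
| Compact convex sets | $p/\log p$, up to absolute constants |

## V. Conclusion

For parameter-independent barriers enforced through (2), the trade-off observed in [3] binds every deterministic adaptation law. RaCBFs are within a logarithm of optimal on boxes and can be far from optimal on other convex sets.

The lower bounds are worst case over systems. A particular system whose regressor moves slowly, or whose other states reveal $\theta$, may need less tightening. The gain in (9) is asymptotic and uses a nonconvex $\Phi$. Whether it can be attained with a convex $\Phi$ is not settled here.

## Appendix

*Proof of Theorem 1.* Let $a=\rho+|\alpha(-m)|$ and $\eta\in(0,1]$. Start (6) at $(m,0)$, keep $w$ in $\Phi$, and apply

$$u_0(t)=w(t)^\top\hat\theta\big(\max(t-\eta,0)\big)+a+(V+1)\eta .$$

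Because of the delay, this defines a trajectory for any causal law. The rate bound gives

$$a+\eta\le u_0-w^\top\hat\theta\le a+(2V+1)\eta.$$

By continuity and monotonicity of $\alpha$, there is a $\delta>0$ such that the constraint holds whenever $z\ge-\delta$. If $z$ became negative, an initial part of the trajectory would be admissible and unsafe. Hence

$$z\ge0,\qquad\dot z\le a+(2V+1)\eta-w^\top(\theta-\hat\theta). \tag{11}$$

Fix an experiment and one of its outcomes. Call $k$ *new* if $\phi_k$ is outside the span of $\phi_1,\dots,\phi_{k-1}$. At most $p$ indices are new. Set $e_k=0$ for the other indices, and play one round for each new index in order.

Round $k$ begins at a time $t_k$ with $w=0$. Put $e_k=\phi_k^\top(\theta-\hat\theta(t_k))$. Move $w$ linearly to $\operatorname{sign}(e_k)\phi_k$ in time $\eta$, hold it for time $(|e_k|-a)_+/V$, and return it linearly to zero in time $\eta$. This path stays in $\Phi$ because $\Phi$ is balanced.

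Given the past and $\phi_k$, round $k$ depends on $\theta$ only through $y_k$. By induction, $t_k$ and $\hat\theta(t_k)$ are determined by $\mathcal G_k$. If $k$ is not new, $y_k$ is determined by $\mathcal G_k$ as well. Therefore

$$\mathbb E\sum_ke_k^2\ge\sum_k\mathbb E\operatorname{Var}(y_k\mid\mathcal G_k). \tag{12}$$

One round takes $\|\theta-\hat\theta\|_\Phi$ from $R$ to at most $2R+2V$, so all errors and durations are bounded uniformly in $\eta$. At time $s$ into the hold, $w^\top(\theta-\hat\theta)\ge|e_k|-V(s+\eta)$. By (11), round $k$ lowers $z$ by at least $(|e_k|-a)_+^2/2V-O(\eta)$. Since $z\ge0$, the triangle inequality gives, for every outcome,

$$\Big(\sum_ke_k^2\Big)^{1/2}\le\sqrt{2Vm+O(\eta)}+a\sqrt p .$$

Combine this with (12), let $\eta\to0$, and take the supremum over experiments to obtain (7). Taking $\rho=0$ and $\alpha(r)=\lambda r$ with $\lambda\to0$ gives $m^*\ge Q/2V$. ∎

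*Proof of Theorem 2.* Coordinates on which $\Phi$ vanishes can be given arbitrarily large gain, so remove them. Then every $c_i>0$. Otherwise, giving weight $s$ to a regressor with $\phi_i\ne0$ would add order $\sqrt s$ to (8) and subtract only $O(s)$.

*Upper bound.* Differentiating (8) from $\nu$ toward the point mass at any $\phi\in\Phi$ gives $\sum_ir_i\phi_i^2/c_i\le\gamma$. The stated gain therefore has $V(\Gamma)\le V$, and

$$m(\Gamma)=\frac12\sum_i(2r_i)^2\,\frac{\gamma c_i}{Vr_i}=\frac{2\gamma^2}V .$$

*Lower bound.* By Theorem 1 it suffices to show $Q\ge\gamma^2/32H_p$. Translation does not change $Q$, so center the box at zero.

In the finite-dimensional space $L_2(\nu)$, the functions $\xi_i(\phi)=\phi_i/c_i$ are unit vectors. For $A\subseteq\{1,\dots,p\}$ and $g\in L_2(\nu)$, define

$$T_Ag=\sum_{i\in A}r_ic_i\langle\xi_i,g\rangle\xi_i,\qquad v_A(g)_i=r_i\langle\xi_i,g\rangle\mathbf 1_{i\in A}.$$

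The operator $T_A$ is positive semidefinite, increases with $A$, and has trace $\sum_{i\in A}r_ic_i$. Denote its eigenvalues by $s_1(T_A)\ge s_2(T_A)\ge\cdots$. On the support of $\nu$,

$$\phi^\top v_A(g)=(T_Ag)(\phi). \tag{13}$$

Let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs, let $\mathcal G_k$ be generated by $\varepsilon_1,\dots,\varepsilon_{k-1}$, and set $\theta^0=0$. At step $k=1,\dots,p$, put

$$A_k=\{i:|\theta_i^{k-1}|\le2r_i/3\},$$

$$E_k=\{g:\ \langle g,g_l\rangle=0\text{ and }(T_{A_k}g)(\phi_l)=0\text{ for all }l<k\}.$$

Choose $\phi_k$ in the support of $\nu$ and $g_k\in E_k$ with $\|g_k\|\le1$ to maximize $b_k=(T_{A_k}g_k)(\phi_k)$. Then set

$$\theta^k=\theta^{k-1}+\tfrac13\varepsilon_kv_{A_k}(g_k).$$

Coordinate $i$ moves by at most $r_i/3$, and only while $i\in A_k$. Hence $\theta:=\theta^p\in\Theta$ and the sets $A_k$ decrease. By (13) and the definition of $E_k$, each $\phi_k$ annihilates all later increments. Thus

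$$\phi_k^\top\theta=\phi_k^\top\theta^{k-1}+\varepsilon_kb_k/3,$$

and this is an experiment of value $\frac19\mathbb E\sum_kb_k^2$.

Let $(\psi_l)$ be an orthonormal basis of $E_k$. Bounding a maximum by an average gives

$$b_k^2=\max_{\phi\in\operatorname{supp}\nu}\sum_l(T_{A_k}\psi_l)(\phi)^2\ge\sum_l\|T_{A_k}\psi_l\|^2\ge\sum_{j\ge2k-1}s_j(T_{A_k})^2 .$$

The last step is Ky Fan's principle, since $E_k$ has codimension at most $2k-2$.

Let $A=\{i:|\theta_i|\le2r_i/3\}$, so that $T_A\preceq T_{A_k}$ for all $k$. Summing over $k$ and applying Cauchy–Schwarz to the at most $p$ nonzero eigenvalues yields

$$\sum_kb_k^2\ge\frac12\sum_{j\le p}j\,s_j(T_A)^2\ge\frac{(\operatorname{tr}T_A)^2}{2H_p}. \tag{14}$$

The $g_k$ are orthogonal with norm at most one, so $\sum_k\langle\xi_i,g_k\rangle^2\le1$ by Bessel's inequality. Each coordinate of the walk is a martingale, which gives $\mathbb E\theta_i^2\le r_i^2/9$. Chebyshev's inequality gives $\mathbb P(i\notin A)\le1/4$, and hence $\mathbb E\operatorname{tr}T_A\ge3\gamma/4$. By (14) and Jensen's inequality,

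$$Q\ge\frac19\cdot\frac{(3\gamma/4)^2}{2H_p}=\frac{\gamma^2}{32H_p}.\qquad∎$$

*Proof of Theorem 3.* Use (6) and the input $u_0$ from the proof of Theorem 1, with $\rho=0$. Draw $\phi_1,\dots,\phi_n$ from $\nu$ and uniform signs $\varepsilon_1,\dots,\varepsilon_n$, all independently. In round $k$, hold $w=\varepsilon_k\phi_k$ for a fixed time $\tau$, with ramps of length $\eta$. By (11), this lowers $z$ by at least

$$\tau\varepsilon_k\phi_k^\top(\theta-\hat\theta(t_k))-V\tau^2/2-a\tau-O(\eta).$$

For each outcome, let $\theta\in\Theta$ maximize $\theta^\top\sum_k\varepsilon_k\phi_k$. A regressor-driven estimate is unaffected by this choice, and $\hat\theta(t_k)$ depends only on earlier draws. Hence $\mathbb E\,\varepsilon_k\phi_k^\top\hat\theta(t_k)=0$. The center of the box likewise contributes zero in expectation.

Sum over rounds, take expectations, let $\eta\to0$, and then let $a\to0$ through the choice of $\alpha$. This gives

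$$m\ge\tau\sum_ir_i\,\mathbb E\Big|\sum_k\varepsilon_k(\phi_k)_i\Big|-\frac{nV\tau^2}2 .$$

Put $\tau=s/\sqrt n$. By the central limit theorem and boundedness of the normalized second moments, the right side tends to $s\gamma\sqrt{2/\pi}-Vs^2/2$. Its maximum over $s$ is $\gamma^2/\pi V$. ∎

*Proof of Theorem 4.* A class $F$ of real functions *$t$-shatters* a finite set if there are levels $\beta(\omega)$ such that, for every subset, some member of $F$ is at least $\beta+t$ on the subset and at most $\beta$ on the rest. Let $\operatorname{fat}(F,t)$ be the largest size of such a set. Let $\mathcal D(F,t)$ be the logarithm of the largest number of members of $F$ at pairwise $L_2(\nu)$ distance at least $t$, over all finitely supported probability measures $\nu$. The following is the upper bound of [15, Theorem 1.3] with regularity constant 2.

> If $\operatorname{fat}(F,2t)\le\frac12\operatorname{fat}(F,t)$ for all $t>0$, then $\mathcal D(F,t)\le C'\operatorname{fat}(F,c't)$ for all $t>0$, where $C',c'>0$ are absolute constants.

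Let $F$ consist of the functions $\phi\mapsto\phi^\top\theta$ on $\Phi$ with $\theta\in\Theta$. Suppose it $t$-shatters $\phi_1,\dots,\phi_n$. The support function of the compact convex set $\{(\phi_k^\top\theta)_k:\theta\in\Theta\}$ then dominates that of the cube $\prod_k[\beta_k,\beta_k+t]$, so the set contains the cube. Choose a preimage of each vertex and let $\theta$ be uniform on these. The $y_k$ are independent with variance $t^2/4$, so $Q\ge nt^2/4$. Therefore

$$\operatorname{fat}(F,t)\le n(t):=\lfloor4Q/t^2\rfloor .$$

To meet the regularity condition, adjoin points $k=1,2,\dots$ to the domain. Let $F'$ consist of all extensions of members of $F$ that take a value in $[0,2\sqrt{Q/k}]$ at $k$. Then $n(t)\le\operatorname{fat}(F',t)\le2n(t)$. Since $n(2t)\le n(t)/4$, the cited theorem applies to $F'$, and

$$\mathcal D(F,t)\le\mathcal D(F',t)\le C_0Q/t^2$$

for an absolute constant $C_0$.

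Fix a finitely supported $\nu$ on $\Phi$, let $\Sigma=\mathbb E_\nu\phi\phi^\top$, and take $t^2=2C_0Q/\log p$. A maximal $t$-separated family $\theta_1,\dots,\theta_N$ has $N\le\sqrt p$ and is a $t$-net of $\Theta$ in $L_2(\nu)$. Put $v_l=\theta_l-\theta_1$.

Every $v\in\Theta-\Theta$ can be written as $v=v_i-v_j+q$ with $q^\top\Sigma q\le4t^2$. The vectors $q$ are bounded, so $q^\top(\Sigma+\epsilon I)q\le5t^2$ for all of them if $\epsilon>0$ is small. Consequently,

$$vv^\top\preceq2(v_i-v_j)(v_i-v_j)^\top+2qq^\top\preceq\Gamma_\nu:=4\sum_lv_lv_l^\top+10t^2(\Sigma+\epsilon I)^{-1}.$$

Using $v_l^\top\Sigma v_l\le d^2\le4Q$ and $\log p\le\sqrt p$,

$$\operatorname{tr}(\Gamma_\nu\Sigma)\le16Q\sqrt p+10t^2p\le CQ\frac p{\log p},\qquad C=16+20C_0 .$$

Let $\mathcal M$ be the convex set of $\Gamma\succ0$ with $vv^\top\preceq\Gamma$ for all $v\in\Theta-\Theta$. Its members satisfy $m(\Gamma)\le1/2$. The matrices $\Sigma$ form the compact convex hull of $\{\phi\phi^\top:\phi\in\Phi\}$. By Sion's minimax theorem,

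$$\inf_{\Gamma\in\mathcal M}V(\Gamma)=\max_\Sigma\inf_{\Gamma\in\mathcal M}\operatorname{tr}(\Gamma\Sigma)\le CQ\frac p{\log p}.$$

Finally, (4) and Theorem 1 give $m_R\le C\frac p{\log p}\cdot\frac Q{2V}\le C\frac p{\log p}\,m^*$. ∎

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[2] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," arXiv:1910.00555.

[3] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive & data-driven approach to safety," arXiv:2003.10028.

[4] B. T. Lopez and J.-J. Slotine, "Unmatched control barrier functions: Certainty equivalence adaptive safety," arXiv:2207.13873.

[5] R. Gutierrez and J. B. Hoagg, "Adaptive control barrier functions with vanishing conservativeness under persistency of excitation," arXiv:2411.12899.

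[6] M. Mirtaba and M. H. Cohen, "High order tuners for adaptive safety of robotic systems," arXiv:2604.14308.

[7] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, 1997.

[8] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," arXiv:1107.4080.

[9] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas, "Optimal learners for realizable regression: PAC learning and online learning," arXiv:2307.03848.

[10] I. Doron-Arad, I. Mehalel, and E. Mossel, "Online realizable regression and applications for ReLU networks," arXiv:2602.19172.

[11] M. Boveiri and P. Mohajerin Esfahani, "Discrete-time adaptive control in high dimensions: Near dimension-free performance via mirror descent," arXiv:2608.02256.

[12] N. Bansal, "Constructive algorithms for discrepancy minimization," *FOCS*, 2010.

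[13] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[14] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.

[15] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, 2006, arXiv:math/0404192.

[16] V. D. Milman and H. Wolfson, "Minkowski spaces with extremal distance from the Euclidean space," *Israel J. Math.*, 1978.
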